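# Fidelity recovery for the Riemann zeros and for hyperbolic surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stöckmann and Schäfer found that the fidelity amplitude of a random matrix recovers at the Heisenberg time $\tau=1$, and inferred the same for chaotic systems from the random matrix conjecture. We prove the recovery for deterministic spectra, with no hypothesis on level statistics. Only the perturbation is a Gaussian random matrix. Assuming the Riemann hypothesis, consider a Hamiltonian whose levels are the Riemann zeros, with a GUE perturbation of any fixed strength $\epsilon$. In the high-energy limit it obeys the Stöckmann–Schäfer formula exactly for $\tau\le1$, and up to $O(e^{-\epsilon\tau/4}/\epsilon\tau^2)$ for $\tau>1$. For large $\epsilon$ this gives the entire peak. Unconditionally, every compact orientable hyperbolic surface shows a recovery if both legs of the echo carry independent, sufficiently strong GOE or GUE perturbations. Its Debye–Waller factor is given by the Selberg zeta function. For flat tori the peak vanishes on the same scale.

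---

Peres proposed to judge the stability of quantum motion by running a state forward with one Hamiltonian and backward with a slightly different one [1]. The overlap with the initial state is the fidelity amplitude, and its squared modulus is the fidelity. Their initial decay, Gaussian or exponential, is well understood [2].

Stöckmann and Schäfer [3] discovered that the decay need not be monotonic. With Hamiltonian and perturbation both drawn from the Gaussian unitary ensemble (GUE), they obtained the mean amplitude

$$f_\epsilon(\tau)=\frac1{2\tau}\int_{|1-\tau|}^{1+\tau}u\,e^{-\epsilon\tau u/2}\,du .\tag{1}$$

Here $\epsilon$ is the perturbation strength and $\tau$ is the time in units of the Heisenberg time. For large $\epsilon$ the amplitude becomes exponentially small and then returns to about $2/\epsilon^2$ at $\tau=1$. They also treated the orthogonal ensemble (GOE), and interpreted the recovery heuristically as a diffraction peak damped by a Debye–Waller factor. For its presence in chaotic systems they appealed to the conjecture of Bohigas, Giannoni and Schmit [4].

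The recovery has since been seen numerically in a spin chain [5] and related to parametric level correlations [6]. The average over regular, Poissonian spectra has been computed as well [7]. The rigorous results of Ref. [8] for deformed Wigner matrices reach the exponential decay, but not the Heisenberg time.

For a deterministic spectrum the Heisenberg time is where the usual tools stop. The standard test case is the sequence of Riemann zeros [9]. Their correlations are known to be those of the GUE for $\tau<1$ [10, 11]. For $1<\tau<3/2$ there is a lower bound on the form factor, under the generalized Riemann hypothesis [12]. The periodic orbit formulas for the vicinity of $\tau=1$ [13] are heuristic.

It will be shown here that the recovery can nevertheless be proved. Theorem 1 states that, under the Riemann hypothesis and for a GUE perturbation, the zeros obey (1) exactly for $\tau\le1$. For $\tau>1$ the error is exponentially small in $\epsilon$, and thus far below the peak. Theorem 2 is unconditional. It gives the peak for an individual hyperbolic surface in terms of closed geodesics, when both legs of the echo are strongly perturbed. We first calculate for the GUE, and turn to the GOE when it is needed for the surfaces.

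Let $H_0$ be a Hermitian matrix with eigenvalues $a_j$ and eigenvectors $|j\rangle$. Let $V$ be taken from the GUE, or from the GOE if $H_0$ is real, with off-diagonal variance one. We write $\mathbb E$ for the average over $V$ and reserve $\langle\cdot\rangle$ for averages over levels. For $s,t>0$ put

$$g_j=\mathbb E\,\langle j|e^{it(H_0+\sqrt sV)}e^{-itH_0}|j\rangle,\qquad \nu=st^2,\qquad \eta=\frac{st}2 .$$

At mean level density $\rho$, the variables of (1) are $\tau=t/2\pi\rho$ and $\epsilon=4\pi^2\rho^2s$. We may take $H_0$ diagonal. Then

$$g_j=\frac{e^{-ita_j}}{it}\frac{\partial U}{\partial a_j},\qquad U=\mathbb E\,{\rm Tr}\,e^{it(H_0+\sqrt sV)} .\tag{2}$$

For the GUE, Brézin and Hikami [14] showed that

$$U=\frac{e^{-\nu/2}}{ist}\oint\frac{dw}{2\pi i}\,e^{itw}\frac{P(w+ist)}{P(w)},\qquad P(w)=\prod_j(w-a_j),$$

where the contour encloses all levels. The derivative in (2) multiplies the integrand by $ist/[(w-a_j)(w+ist-a_j)]$. The contour can then be opened into the line ${\rm Im}\,w=-\eta$, which gives

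$$g_j=-\frac{I(a_j)}{\nu},\qquad I(a)=\int_{-\infty}^\infty e^{itu}B(a+u)\,p_\eta(u)\,du,\tag{3}$$

with

$$B(x)=\frac{P(x+i\eta)}{P(x-i\eta)},\qquad p_\eta(u)=\frac{\eta}{\pi(u^2+\eta^2)} .$$

The function $B$ has modulus one on the real axis. In the lower half-plane it is holomorphic, is bounded by one, and vanishes at the points $a_j-i\eta$.

Now assume the Riemann hypothesis. Let the levels of $H_0$ be the ordinates $\gamma$, $|\gamma|\le R$, of the zeros $\frac12+i\gamma$, counted with multiplicity. We average over the window $T/2<\gamma\le T$, which contains $N\sim TL/4\pi$ levels, where $L=\log T$. Fix $\epsilon,\tau>0$ and set

$$s=\frac{\epsilon}{L^2},\qquad t=\tau L,\qquad\text{so that}\qquad \nu=\epsilon\tau^2,\qquad y:=\eta L=\frac{\epsilon\tau}2 .$$

The fidelity amplitude of the Riemann zeros is defined as

$$f_{\epsilon,T}(\tau)=\lim_{R\to\infty}\langle g_\gamma\rangle .\tag{4}$$

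Write $\xi=\Gamma_*\zeta$ with $\Gamma_*(z)=z(z-1)\pi^{-z/2}\Gamma(z/2)$. By the Hadamard product of $\xi$ and dominated convergence, the limit (4) exists and is given by (3) with

$$B(x)=\frac{\xi(\frac12-\eta+ix)}{\xi(\frac12+\eta+ix)}=A(x)\,\frac{\zeta(\frac12-\eta+ix)}{\zeta(\frac12+\eta+ix)} .\tag{5}$$

Here $A$ is the corresponding quotient of the factors $\Gamma_*$. Stirling's formula gives $\Gamma_*'/\Gamma_*(z)=\frac12\log(z/2\pi)+O(1/|z|)$. Hence $A(x)=e^{-y}+o(1)$ for real $x\asymp T$.

*We begin with $\tau\le1$.* Move the contour in (3) to ${\rm Im}\,u=-3/4$. The pole of $p_\eta$ at $-i\eta$ is cancelled by the zero of $B$. On the new line the zeta quotient is the bounded, absolutely convergent series

$$\sum_n b(n)\,n^{-1/2-ix},\qquad b(n)=n^\eta\prod_{p|n}(1-p^{-2\eta}).$$

The quotient (5) and these coefficients were studied for another purpose by Suzuki [15].

On the same line $A$ is bounded, and

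$$A(\gamma+u)=A_\gamma+O\big(\min\{1,(1+|u|)/T\}\big),\qquad A_\gamma=(i\gamma/2\pi)^{-\eta}.$$

Since $|e^{itu}|\le T^{3/4}$, replacing $A$ by $A_\gamma$ costs $O(T^{-1/4}L)$. The integral of $e^{i\ell u}p_\eta(u)$ along the line is $-2\sinh(\eta\ell)$ for $\ell>0$ and zero otherwise. With $X=T^\tau$ we obtain, uniformly in the window,

$$g_\gamma=\frac{2A_\gamma}{\nu}\sum_{n\le X}\frac{b(n)}{n^{1/2+i\gamma}}\sinh\Big(\eta\log\frac Xn\Big)+o(1).\tag{6}$$

Gonek's uniform version of Landau's formula [16] gives, for integers $2\le n\le T$ and for $T/2\le T'\le T$,

$$\sum_{0<\gamma\le T'}n^{-i\gamma}=-\frac{T'}{2\pi}\frac{\Lambda(n)}{\sqrt n}+O(\sqrt n\,L\log L),\tag{7}$$

where $\Lambda$ is the von Mangoldt function. In (6) we have $b(n)=O(1)$, and the hyperbolic sine is $O(L^{-1}\log(X/n))$. The errors from (7) therefore add up to $O(X\log L)=o(N)$, even for $\tau=1$. The factor $A_\gamma$ has total variation $O(1/L)$ over the window, so partial summation replaces it by $e^{-y}$.

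There remain the term $n=1$ and the primes, since higher prime powers contribute $O(1/L)$ to the average. As $b(p)=2\sinh(\eta\log p)$, Mertens' theorem yields

$$\begin{aligned}\lim_{T\to\infty}f_{\epsilon,T}(\tau)&=\frac{2e^{-y}}\nu\Big[\sinh y\tau-2\int_0^\tau\sinh (yu)\sinh (y(\tau-u))\,du\Big]\\&=\frac{2e^{-y}}\nu\Big[\Big(1+\frac1y\Big)\sinh y\tau-\tau\cosh y\tau\Big].\end{aligned}\tag{8}$$

On the other hand, integrating (1) gives, for all $\tau>0$,

$$f_\epsilon(\tau)=\frac{(1+y|1-\tau|)\,e^{-y|1-\tau|}-(1+y+y\tau)\,e^{-y-y\tau}}{\nu y}.\tag{9}$$

For $\tau\le1$ the expressions (8) and (9) coincide.

*We now pass the Heisenberg time.* The error in (7) is then too large, and we return to the real axis, where

$$f_{\epsilon,T}(\tau)=-\frac1\nu\int e^{i\tau v}\,\langle B(\gamma+v/L)\rangle\,p_y(v)\,dv .\tag{10}$$

The denominator of (5) will be replaced by a mollifier, a device of Selberg that Conrey, Ghosh and Gonek applied to sums over zeros [17]. Because $|B|=1$, the replacement requires no information on small values of $\zeta$.

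Assume for the moment that $y\ge1$. Fix $0<\theta<1/2$ and a real polynomial $\phi$ on $[0,\theta]$ with $\phi(0)=1$ and $\phi(\theta)=0$, extended by zero for $u>\theta$. With the Möbius function $\mu$, put

$$M(x)=\sum_n\frac{\mu(n)\,\phi(\log n/L)}{n^{1/2+ix}},\qquad \mathcal E(x)=1-\zeta(\tfrac12+\eta+ix)M(x).$$

Then

$$B(x)=A(x)\,\zeta(\tfrac12-\eta+ix)M(x)+B(x)\mathcal E(x).\tag{11}$$

Three known results will be used.

(a) The number of pairs $0<\gamma,\gamma'\le T$ with $|\gamma-\gamma'|\le1/L$ is $O(TL)$. This follows from Montgomery's theorem [10], applied to a Fejér kernel.

(b) The mollified second moment ([18], Lemma 3) satisfies, locally uniformly in $\alpha\in\mathbb C$,

$$\frac2T\int_{T/2-1}^{T+1}\Big|\zeta\Big(\frac12+\frac\alpha L+ix\Big)M(x)\Big|^2dx\to1+\int_0^1e^{-2u\,{\rm Re}\,\alpha}du\int_0^\theta|\phi'+\alpha\phi|^2du .$$

(c) Let $c_n$ be bounded and supported on squarefree $n\ll T^\theta$, with $c_1=1$ and $|c_{mn}|\le|c_mc_n|$. For $0<|q|\le1/(15\log T)$,

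$$\begin{aligned}\frac{2\pi}T\sum_{0<\gamma\le T}\zeta(\tfrac12+i\gamma+q)\sum_n\frac{c_n}{n^{1/2+i\gamma}}
={}&\log\frac T{2\pi e}+\frac{\zeta'}{\zeta}(1+q)-\sum_p\frac{c_p\log p}{p-p^{-q}}\\&-\frac{\zeta(1-q)}{1-q}\Big(\frac T{2\pi}\Big)^{-q}\sum_nc_n\prod_{p|n}\frac{p^q-1}{p-1}+o(1).\end{aligned}$$

This is Theorem 1.1(i) of Benli, Elma and Ng [19], with their second Dirichlet polynomial equal to one.

Consider first the last term of (11). The mean of $\zeta(\frac12+\eta+ix)M(x)$ over $[T/2-1,T+1]$ tends to one. To see this, move the segment into the region of absolute convergence; the connecting sides are $o(T)$ by the convexity bound for $\zeta$. By (b), the mean of $|\mathcal E|^2$ therefore tends to

$$\mathcal D(\phi)=\frac{1-e^{-2y}}{2y}\int_0^\theta(\phi'+y\phi)^2du .$$

Divide the window into intervals of length $1/L$, containing $n_1,n_2,\dots$ zeros. Since $y\ge1$, result (a) gives

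$$\int\Big(\sum_\gamma p_\eta(x-\gamma)\Big)^2dx=\sum_{\gamma,\gamma'}p_{2\eta}(\gamma-\gamma')\le CL\sum_{i,j}n_in_j\,p_{2y}(i-j)\le CTL^2 .$$

Here and below $C$ denotes absolute constants. By the Cauchy–Schwarz inequality, for every fixed $v_0$,

$$\limsup_{T\to\infty}\int_{-v_0}^{v_0}\langle|\mathcal E(\gamma+v/L)|\rangle\,p_y(v)\,dv\le C\sqrt{\mathcal D(\phi)} .\tag{12}$$

The first term of (11) leads to

$$S_T(\alpha,v)=\Big\langle\zeta\Big(\frac12+i\gamma+\frac\alpha L\Big)M\Big(\gamma+\frac vL\Big)\Big\rangle$$

at $\alpha=-y+iv$. This point lies outside the range of (c), so we shall continue analytically in $\alpha$.

For the continuation we need a bound. Let $Y(x)=\zeta(\frac12+(\alpha-iv)/L+ix)M(x)$, with $\alpha$ and $v$ bounded. By (b), the mean square of $|Y|+|Y'|/L$ is $O(1)$. The derivative of $\zeta$ is handled by Cauchy's formula. The function $iM'/L$ is the difference of the mollifiers belonging to $(1+u)\phi$ and $\phi$.

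Now sum the inequality

$$|Y(x)|\le\int_x^{x+1/L}\big(L|Y|+|Y'|\big)$$

over $x=\gamma+v/L$. By (a), the multiplicity with which these intervals cover the axis has square integral $O(T)$. The Cauchy–Schwarz inequality gives

$$\langle|Y(\gamma+v/L)|\rangle=O(1).\tag{13}$$

Thus $S_T$ is locally bounded, uniformly in $T$.

Next let $0<|\alpha|\le1/15$, $q=\alpha/L$, and $c_n=\mu(n)\phi(\log n/L)n^{-iv/L}$. The condition $|c_{mn}|\le|c_mc_n|$ holds for $\phi=(1-u/\theta)^j$, $j\ge1$. Every admissible $\phi$ is an affine combination of these, so (c) applies. Its last sum is the integral of $\phi(u)e^{-ivu}$ against the measure

$$\omega_T=\sum_n\mu(n)\prod_{p|n}\frac{p^q-1}{p-1}\;\delta_{\log n/L}.$$

Since $|p^q-1|\le|q|\,p^{|q|}\log p$, the Euler product shows that $\int e^{-u}d|\omega_T|=O(1)$. For fixed $z\ge1$,

$$\int e^{-zu}d\omega_T=\prod_p\Big(1-\frac{p^q-1}{p-1}\,p^{-z/L}\Big)=(1+o(1))\frac{\zeta(1+z/L)}{\zeta(1+(z-\alpha)/L)}\to1-\frac\alpha z .$$

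In the middle step, the logarithms of corresponding Euler factors differ by $O(p^{-3/2})$, and each difference tends to zero. Approximation by polynomials in $e^{-u}$ now shows that $\omega_T\to\delta_0-\alpha\,du$ on continuous functions of compact support in $[0,\infty)$.

The last sum in (c) thus tends to $1-\alpha\hat\phi(v)$, where $\hat\phi(v)=\int_0^\theta\phi(u)e^{-ivu}du$. By Mertens' theorem, the sum over primes divided by $L$ tends to $-\hat\phi(v)$. Subtracting (c) at $T/2$ from (c) at $T$, we find

$$S_T(\alpha,v)\to1-(1-e^{-\alpha})\Big(\frac1\alpha-\hat\phi(v)\Big).\tag{14}$$

By (13) and Vitali's theorem, this holds for all $\alpha\in\mathbb C$.

Put $\alpha=-y+iv$. If $\phi(u)$ were $e^{-yu}$ on the whole half-line, the right-hand side of (14) would be

$$S(v)=1+\frac{2y}{v^2+y^2}\,(1-e^{y-iv}).$$

The elementary integrals

$$\int e^{i\ell v}p_y(v)\,dv=e^{-y|\ell|},\qquad\int e^{i\ell v}\frac{2y\,p_y(v)}{v^2+y^2}\,dv=\frac{1+y|\ell|}{y}\,e^{-y|\ell|}$$

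show that inserting $e^{-y}S(v)$ for $\langle B\rangle$ in (10) gives exactly (9).

It remains to collect the errors. On $|v|\le v_0$ we use (11)–(14) and the bound $e^{-y}|1-e^{y-iv}|\le2$. The rest of the integral disappears as $v_0\to\infty$, because $B$ and $S$ are bounded. Hence

$$\limsup_{T\to\infty}\nu\,|f_{\epsilon,T}-f_\epsilon|\le C\sqrt{\mathcal D(\phi)}+2\int_0^\infty|\phi(u)-e^{-yu}|\,du .$$

Let $\phi$ approach $\sinh(y(\theta-u))/\sinh(y\theta)$ in $C^1[0,\theta]$. For this function $\mathcal D=(1-e^{-2y})/(e^{2y\theta}-1)$, and the last integral is at most $2e^{-y\theta}/y$. Letting $\theta\to1/2$, we obtain the bound $Ce^{-y/2}$. For $y<1$ the same bound is trivial, since $\nu|f_{\epsilon,T}|\le1$ by (3) and $\nu f_\epsilon\le2/e$ by (1).

We have thus proved the main result.

**Theorem 1.** *Assume the Riemann hypothesis, and let $f_{\epsilon,T}$ be the fidelity amplitude (4) of the Riemann zeros under a GUE perturbation. For every $\epsilon>0$,*

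$$\lim_{T\to\infty}f_{\epsilon,T}(\tau)=f_\epsilon(\tau)\qquad(0<\tau\le1),$$

*and, with an absolute constant $C$,*

$$\limsup_{T\to\infty}|f_{\epsilon,T}(\tau)-f_\epsilon(\tau)|\le C\,\frac{e^{-\epsilon\tau/4}}{\epsilon\tau^2}\qquad(\tau>1).$$

For $\epsilon=30$, for instance, the limiting amplitude rises from about $1.2\times10^{-3}$ at $\tau=0.7$ to $2.2\times10^{-3}$ at $\tau=1$. To describe the peak, parametrize times near $\tau=1$ by

$$\sigma=\tfrac12\epsilon\tau(\tau-1).$$

Then (9) and the theorem give, for each real $\sigma$,

$$\lim_{\epsilon\to\infty}\limsup_{T\to\infty}\Big|\epsilon^2f_{\epsilon,T}(\tau)-2(1+|\sigma|)e^{-|\sigma|}\Big|=0 .$$

Height, width and both flanks are therefore those of Ref. [3]. Moreover, for each fixed $1<\tau<3/2$ even the relative error is exponentially small in $\epsilon$.

The average over $V$ is inessential. By Duhamel's formula, the window average before taking $\mathbb E$ is a Lipschitz function of $V$ in the Hilbert–Schmidt norm, with constant $\sqrt{\nu/N}$. The Gaussian Poincaré inequality bounds its variance by $2\nu/N$, uniformly in $R$. Replacing the window average by one uniformly random unit vector from the window adds at most $1/N$. Theorem 1 thus holds in probability for a single perturbation and a single initial state. Taking the squared modulus gives the corresponding statement for the fidelity itself.

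Equation (3) also identifies the Debye–Waller factor. To isolate it we perturb both legs of the echo, $H_{1,2}=H_0+\sqrt sV_{1,2}$, with independent $V_1,V_2$. The pair of matrices in Ref. [3] has this form, with a Gaussian common part. The mean propagator commutes with all diagonal sign matrices and is therefore diagonal. The amplitude becomes

$$F=\big\langle\mathbb E\,\langle j|e^{itH_1}e^{-itH_2}|j\rangle\big\rangle=\langle|g_j|^2\rangle .\tag{15}$$

From now on the mean spacing is one and $t=2\pi\tau$. Since the entries of $H_1-H_2$ have variance $2s$, we put $\epsilon=8\pi^2s$. We consider spectra $a_0\le\dots\le a_J$ in the limit

$$s\to\infty,\qquad\tau\to1,\qquad\max_j|a_j-j|=o(s).\tag{16}$$

The average runs over a window $\Omega\subset[0,J]$. Its length and its distances from $0$ and $J$, divided by $s$, tend to infinity.

*For time-reversal invariant perturbations we need the GOE counterpart of (3).* It is a formula of the kind furnished by diffusion in superspace [20], but it can be verified directly. Put $z_0=w+h$, $z_{1,2}=w\pm\sqrt r$, and

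$$\Psi=\frac{P(z_0)}{\sqrt{P(z_1)P(z_2)}},\qquad\Phi(h,r)=\oint\frac{dw}{2\pi i}\,e^{itw}\Psi ,$$

where the contour is a large circle and $\Psi\to1$ at infinity. We claim that, for all $s,t>0$,

$$U=-it\,e^{-\nu/2}\int_0^\infty m\,\Phi(ist,r)\,dr,\qquad m=\frac{s\,e^{-r/2s}}{(s^2t^2+r)^2}.\tag{17}$$

As a function of $s$ and $H_0$, the left-hand side solves the heat equation on real symmetric matrices. The radial part of its generator is

$$\mathcal L=\sum_j\partial_{a_j}^2+\sum_{i\ne j}\frac{\partial_{a_i}}{a_i-a_j}.$$

With $G=P'/P$, partial fractions give

$$\sum_j\frac1{(z-a_j)(z'-a_j)}=-\frac{G(z)-G(z')}{z-z'},\qquad\sum_{i\ne j}\frac1{(a_i-a_j)(z-a_i)}=\frac{G(z)^2+G'(z)}2 .$$

Writing $\partial_b=\partial/\partial z_b$, we obtain from these identities

$$\mathcal L\Psi=\Big[-\frac12\partial_0^2+\partial_1^2+\partial_2^2+\frac{\partial_1-\partial_2}{z_1-z_2}+\sum_{b=1,2}\frac{\partial_0+2\partial_b}{z_0-z_b}\Big]\Psi .$$

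Change to the variables $w,h,r$ and integrate by parts in $w$. With $D=h^2-r$, this becomes

$$\mathcal L\Phi=\Big[-\frac{t^2}2+it\,\partial_h+2\partial_r\,r\,\partial_r+\frac{4r\partial_r-2ith}{D}\Big]\Phi .$$

At $h=ist$ the weight $m$ satisfies

$$2r\,\partial_rm-\frac{4rm}D=-\frac{rm}s,\qquad\partial_sm=-\partial_r\Big(\frac{rm}s\Big)-\frac{2ith}D\,m .$$

Integration by parts in $r$, whose boundary terms vanish, shows that the right-hand side of (17) solves the same heat equation.

The function $\Phi$ is entire in $h$ and $r$. It grows at most exponentially in $\|H_0\|+|h|+\sqrt{|r|}$, and equals $h\,{\rm Tr}\,e^{itH_0}+O(|h|^2+|r|)$ near the origin. The right-hand side of (17) therefore tends locally uniformly to ${\rm Tr}\,e^{itH_0}$ as $s\to0$. It grows at most exponentially in $H_0$, uniformly for bounded $s$. Uniqueness for the heat equation proves (17).

Differentiating and opening the contour as before, we find

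$$g_j=-\int_0^\infty dr\,m\int du\,e^{itu}B(a_j+u)\,Q(a_j+u,r)\,K(u,r),$$

where

$$K(u,r)=\frac1{2\pi i}\Big[\frac12\sum_\pm\frac1{u\pm\sqrt r-i\eta}-\frac1{u+i\eta}\Big],$$

$$\log Q(x,r)=\frac12\int_{-\sqrt r}^{\sqrt r}(\sqrt r-|v|)\sum_l\frac{dv}{(x+v-a_l-i\eta)^2}.$$

Under (16) we have $\eta\sim\pi s$. Summation by parts gives, uniformly in real $x$,

$$\sum_l\frac1{(x-a_l-i\eta)^2}=\frac1{x-J-i\eta}-\frac1{x-i\eta}+o(1/\eta).$$

Hence $|Q|\le e^{r/3s}$ everywhere for large $s$. Also $Q\to1$ uniformly when $a_j\in\Omega$ and $u/s$, $r/s$ stay bounded. Finally, $\int|K-p_\eta|\,du\le\sqrt r/2\eta$ and $\int m\,dr\sim2/\nu^2$. Since $m$ contains the factor $e^{-r/2s}$, dominated convergence yields

$$g_j=-\frac2{\nu^2}\,[I(a_j)+o(1)]\qquad\text{(GOE)},\tag{18}$$

uniformly in the window.

The two ensembles can now be treated together. Let $\beta=1$, $d_1=64$ for the GOE, and $\beta=2$, $d_2=4$ for the GUE. Since $\nu\sim\epsilon/2$, equations (3), (15) and (18) give

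$$F=d_\beta\,\epsilon^{-4/\beta}\big[\langle|I(a_j)|^2\rangle+o(1)\big].\tag{19}$$

On the real axis $B=e^{-2\pi i\mathcal N}$, where $\mathcal N(x)=\sum_j\int_{-\infty}^xp_\eta(x'-a_j)\,dx'$ is the smoothed counting function. Thus $\delta(x)=x-\mathcal N(x)$ is the smoothed displacement of the levels from the integers.

The modulus $|I(a)|$ is at most one and has Lipschitz constant $O(1/\eta)$. By (16), the level average in (19) may be replaced by an average over $a\in\Omega$. Write $|I|^2$ as a double integral and shift $a$ by one of the two integration variables. This costs $o(1)$, because $|\Omega|/\eta\to\infty$. Using $p_\eta*p_\eta=p_{2\eta}$ and $2\eta(t-2\pi)=\sigma$, we arrive at

$$F=d_\beta\,\epsilon^{-4/\beta}\Big[\int\frac{e^{i\sigma u}\,W(u)}{\pi(1+u^2)}\,du+o(1)\Big],\qquad W(u)=\frac1{|\Omega|}\int_\Omega e^{2\pi i[\delta(x+2\eta u)-\delta(x)]}dx .\tag{20}$$

The function $W$ is the Debye–Waller factor anticipated in Ref. [3], here obtained without a Gaussian approximation. It involves only relative displacements, smoothed over $\eta\sim\epsilon/8\pi$ levels. As a check, Gaussian displacements with the logarithmic variance of the classical ensembles would give $W=(1+u^2)^{-2/\beta}$. The resulting heights, $2/\epsilon^2$ and $24/\epsilon^4$, agree with the GUE and GOE formulas of Ref. [3].

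*Because of the smoothing, $W$ can be computed from a trace formula.* Consider a closed surface of area $4\pi\rho$ with Laplace eigenvalues $\lambda_j$. Let $H_0=-\rho\Delta$, restricted to the eigenfunctions with $\lambda_j\le2E$. Choose the window and the perturbation as

$$E\le\lambda_j\le E+E^{3/4},\qquad\epsilon=16\pi\rho\kappa\sqrt E,\tag{21}$$

with $\kappa>0$ fixed and $E\to\infty$. For hyperbolic surfaces and flat tori, the number of eigenvalues below $\lambda$ is $\rho\lambda+o(\sqrt\lambda)$ [21]. So (16) holds whenever $\tau\to1$. In the variable $\lambda=x/\rho$ the smoothing width is $\eta'=\eta/\rho\sim2\kappa\sqrt E$.

Let the surface be orientable with curvature $-1$, and let $\kappa>1/2$. The Selberg zeta function is

$$Z(z)=\prod_p\prod_{n\ge0}\big(1-e^{-(z+n)\ell_p}\big),$$

where $\ell_p$ runs over the lengths of the oriented primitive closed geodesics. The series for $\log Z$ converges absolutely for ${\rm Re}\,z>1$. Exponentiating it gives an absolutely convergent expansion

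$$\frac{Z(\frac12+\kappa-ik)}{Z(\frac12+\kappa+ik)}=\sum_\ell C_\ell\,e^{ik\ell},\qquad k\in\mathbb R,\tag{22}$$

over distinct integer combinations $\ell$ of the lengths. The left-hand side has modulus one, so $\sum|C_\ell|^2=1$.

For ${\rm Re}\,z>1$ and $z(1-z)=\lambda+i\eta'$, the resolvent form of Selberg's trace formula [22] reads

$$\sum_{{\rm all}\ j}p_{\eta'}(\lambda-\lambda_j)=\frac1\pi\,{\rm Im}\Big[\frac1{2z-1}\frac{Z'}Z(z)-2\rho\,\frac{\Gamma'}{\Gamma}(z)\Big].$$

For $\lambda\sim E$ we have $z=\frac12+\kappa-i\sqrt\lambda+o(1)$. Since $\Gamma'/\Gamma(z)=\log(z-\frac12)+O(|z|^{-2})$, the gamma term contributes $\rho-\rho\eta'/\pi E+o(E^{-1/2})$. The omitted levels $\lambda_j>2E$ account for $\rho\eta'/\pi E+o(E^{-1/2})$. Therefore

$$\frac{d\delta}{d\lambda}=\frac{2\rho\eta'}{\pi E}+\frac1\pi\frac d{d\lambda}\arg Z(z)+o(E^{-1/2}).$$

The step $x\to x+2\eta u$ increases $\lambda$ by $2\eta'u$ and $\sqrt\lambda$ by $2\kappa u+o(1)$. Over the window, $\sqrt\lambda$ sweeps an interval of diverging length with asymptotically uniform weight. Only the diagonal terms of (22) survive the average, and for each fixed $u$

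$$W(u)\to e^{32i\rho\kappa^2u}\sum_\ell|C_\ell|^2e^{2i\kappa\ell u}.\tag{23}$$

As $|W|\le1$, this limit may be inserted in (20).

For a flat torus we use Poisson summation instead. Each period $l\ne0$ adds $\rho\,{\rm Re}\,H^{(1)}_0(|l|\sqrt{\lambda+i\eta'})$ to the smoothed density, where $H_0^{(1)}$ is the Hankel function. The term $l=0$ and the cutoff together give $\rho+O(E^{-1/2})$. Consequently

$$\mathcal N'(x)=1+E^{-1/4}\big[\Theta(\sqrt\lambda)+o(1)\big],\qquad\Theta(k)=\sum_{l\ne0}\sqrt{\frac2{\pi|l|}}\,e^{-\kappa|l|}\cos\Big(k|l|-\frac\pi4\Big).$$

Write $x=a+2\eta u$ with $a\in\Omega$. The series converge exponentially, so the remainder is $o(1)$ together with its $u$-derivative, locally uniformly in $u$. The phase of the integrand of $I(a)$ has the $u$-derivative

$$4\pi\eta\,\Big\{\tau-1-E^{-1/4}\big[\Theta(\sqrt{a/\rho}+2\kappa u)+o(1)\big]\Big\}.$$

Divide this by $\eta\max(|\tau-1|,E^{-1/4})$, which diverges. Any sequence of values $E\to\infty$, $a\in\Omega$ has a subsequence along which all phases $|l|\sqrt{a/\rho}$ converge modulo $2\pi$ and the quotient converges locally in $C^1$. The limit is real analytic. It is not identically zero, because every limit of translates of $\Theta$ is nonconstant. Its zeros are thus isolated, and integration by parts away from them gives $I(a)\to0$. The convergence is uniform in $\Omega$, since the sequence was arbitrary.

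With (19), (20) and (23), this proves the second result.

**Theorem 2.** *Let $F$ be the amplitude (15), with independent GOE $(\beta=1)$ or GUE $(\beta=2)$ perturbations on both legs, in the setting (21).*

*(i) For every compact orientable hyperbolic surface, every $\kappa>1/2$, and $\tau\to1$ with $\sigma=\epsilon\tau(\tau-1)/2$ fixed,*

$$\lim_{E\to\infty}\epsilon^{4/\beta}F=d_\beta\sum_\ell|C_\ell|^2\,e^{-|\sigma+32\rho\kappa^2+2\kappa\ell|},$$

*where $d_1=64$, $d_2=4$, and the $C_\ell$ are defined by (22).*

*(ii) For every flat two-dimensional torus and every $\kappa>0$, one has $\epsilon^{4/\beta}F\to0$ whenever $E\to\infty$ and $\tau\to1$.*

The profile in (i) is positive, tends to zero as $\sigma\to\pm\infty$, and has the same area $2d_\beta$ for all surfaces. It consists of a line of weight $|C_0|^2$ and of satellites. Each satellite is displaced by the time a classical particle needs to travel the length $\ell$. The common shift $32\rho\kappa^2$ reflects the slight widening of the truncated spectrum by the perturbation. Short periodic orbits thus reappear at the Heisenberg time, as predicted for level correlations in Ref. [13]. On the torus the orbits come in families, the displacements diverge, and the peak is washed out.

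Both theorems concern Gaussian perturbations, and they say nothing about a prescribed one such as a smooth potential. We have also not removed the error term for $\tau>1$ in Theorem 1. By (10) it would vanish if $\langle B(\gamma+v/L)\rangle\to e^{-y}S(v)$, a statement of the type predicted by the ratios conjectures [23]. To first order in $\epsilon$ the fidelity measures the two-point form factor [2], so equality for all $\epsilon$ should not be expected without Montgomery's pair correlation conjecture. The recovery itself requires neither of these conjectures.

---

[1] A. Peres, Phys. Rev. A **30**, 1610 (1984).

[2] T. Gorin, T. Prosen, and T. H. Seligman, New J. Phys. **6**, 20 (2004); T. Gorin, T. Prosen, T. H. Seligman, and M. Žnidarič, Phys. Rep. **435**, 33 (2006).

[3] H.-J. Stöckmann and R. Schäfer, Phys. Rev. Lett. **94**, 244101 (2005), arXiv:nlin/0409021; New J. Phys. **6**, 199 (2004).

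[4] O. Bohigas, M.-J. Giannoni, and C. Schmit, Phys. Rev. Lett. **52**, 1 (1984).

[5] C. Pineda, R. Schäfer, T. Prosen, and T. H. Seligman, Phys. Rev. E **73**, 066120 (2006).

[6] H. Kohler, I. E. Smolyarenko, C. Pineda, T. Guhr, F. Leyvraz, and T. H. Seligman, Phys. Rev. Lett. **100**, 190404 (2008).

[7] H. Kohler and C. Recher, arXiv:1204.1747.

[8] L. Erdős, J. Henheik, and O. Kolupaiev, arXiv:2410.08108.

[9] M. V. Berry and J. P. Keating, SIAM Rev. **41**, 236 (1999).

[10] H. L. Montgomery, Proc. Sympos. Pure Math. **24**, 181 (1973).

[11] Z. Rudnick and P. Sarnak, Duke Math. J. **81**, 269 (1996).

[12] D. A. Goldston, S. M. Gonek, A. E. Özlük, and C. Snyder, Proc. London Math. Soc. **80**, 31 (2000).

[13] O. Agam, B. L. Altshuler, and A. V. Andreev, Phys. Rev. Lett. **75**, 4389 (1995); E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996).

[14] E. Brézin and S. Hikami, Phys. Rev. E **55**, 4067 (1997).

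[15] M. Suzuki, *A canonical system of differential equations arising from the Riemann zeta-function*, RIMS Kôkyûroku Bessatsu **B34** (2012).

[16] S. M. Gonek, Contemp. Math. **143**, 395 (1993).

[17] J. B. Conrey, A. Ghosh, and S. M. Gonek, Proc. London Math. Soc. **76**, 497 (1998).

[18] M. P. Young, Arch. Math. **95**, 539 (2010), arXiv:1002.4403.

[19] K. Benli, E. Elma, and N. Ng, *A discrete mean value of the Riemann zeta function*, arXiv:2311.13554.

[20] T. Guhr and H. Kohler, J. Math. Phys. **43**, 2741 (2002).

[21] J. J. Duistermaat and V. W. Guillemin, Invent. Math. **29**, 39 (1975).

[22] D. A. Hejhal, *The Selberg Trace Formula for PSL(2,R)*, Vol. I, Lecture Notes in Mathematics 548 (Springer, 1976).

[23] D. W. Farmer, Mathematika **40**, 71 (1993); J. B. Conrey and N. C. Snaith, Proc. London Math. Soc. **94**, 594 (2007).
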